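\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{d}_{KL}}
\newcommand{\eps}{\varepsilon}

\title{Learning Ising Models from Dynamics: Beyond Honest and Visible Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning an Ising model from one trajectory of Glauber dynamics when some nodes are hidden and some are controlled by an adversary. Given stationary samples, a single hidden node can make the coupling between two visible spins unidentifiable. We show that a trajectory determines this coupling even if \emph{every} other node is hidden and adversarial, provided those nodes move only when their clocks ring. We also find the observation time that this requires. For models of bounded $\ell_1$ width, at any temperature and from any initial state:
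\begin{enumerate}
\item Honest latent variables cost almost nothing. Time $\eps^{-2}\mathsf{polylog}(1/\eps)\log n$ suffices to learn all couplings between visible spins to accuracy $\eps$, each from the updates of its two endpoints alone. The same estimator needs only polynomial time for the equilibrium dynamics of the Sherrington--Kirkpatrick model at any fixed temperature.
\item Against any number of coordinated corrupt nodes, the optimal time to learn the couplings between honest nodes is $\Theta(\eps^{-3}\log n)$ if the corrupt nodes are visible, and $\Theta(\eps^{-4}\log n)$ if they are hidden.
\item If visible corrupt nodes may also move at arbitrary times, estimation alone is impossible. We give an algorithm that accuses only corrupt nodes, and whose error beyond $\eps$ is controlled by the weight of the nodes it accuses.
\end{enumerate}
All of the algorithms are efficient. These results answer a question of Gaitonde and Mossel [STOC'24], whose guarantee required a visible, local and randomized adversary on a graph of bounded degree.
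\end{abstract}

\newpage
\section{Introduction}

An Ising model is specified by a symmetric matrix $A\in\mathbb{R}^{n\times n}$ with zero diagonal and a vector $h\in\mathbb{R}^n$. It gives $x\in\{-1,1\}^n$ the probability
\[
\mu_{A,h}(x)\propto\exp\left(\tfrac12x^TAx+h^Tx\right).
\]
The coupling $A_{ij}$ measures the direct influence of two spins on each other, as distinct from the correlation they inherit from the rest of the system. When the \emph{width} $\max_i(\|A_i\|_1+|h_i|)$ is at most $\lambda$, the couplings can be learned efficiently to accuracy $\eps$ from $e^{O(\lambda)}\eps^{-4}\log n$ independent samples \cite{KM17,WSD19}. Following Bresler, Gamarnik, and Shah \cite{BGS18}, Gaitonde and Mossel \cite{GM24} showed that one trajectory of Glauber dynamics is just as useful: logistic regression succeeds after nearly the same number of updates per node.

These algorithms isolate a direct influence by conditioning on all other spins. They therefore need to see the whole system, and their analysis needs the whole system to obey the model. Both requirements are strong. An experiment records a small fraction of the neurons in a circuit, and a social network contains accounts that act strategically.

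\begin{question}\label{q:main}
Suppose that two spins follow the model. How much must we see of the other $n-2$ spins, and what must we assume about their behavior, to learn the coupling between these two?
\end{question}

For stationary samples the answer is discouraging. Summing out a hidden node that is joined to $i$ and $j$ with weight $b$ adds $\frac12\log\cosh(2b)$ to $A_{ij}$. No amount of data can then separate a direct coupling from a common cause. Even the visible marginal is computationally hard to learn in general \cite{BMV08,BKM19}.

For dynamics, Chin, Moitra, Mossel, and Sandon \cite{CMMS24} introduced corrupt nodes that coordinate, use any update rule, and move at any time. Gaitonde and Mossel obtained a learning guarantee against a much weaker adversary. Their corrupt nodes are visible, move only when selected, look only at their own neighbors, and choose each spin with probability at least $\gamma$. On graphs of degree $d$, they need $\tilde O(e^{O(\lambda)}\gamma^{-O(d)}\eps^{-4}\log n)$ updates per node. They asked whether these restrictions can be relaxed, and whether corrupt nodes that escape identification must behave in a way that permits recovery.

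\subsection{Our Results}

We show that what matters for Question~\ref{q:main} is the \emph{speed} of the other spins. Give each node a Poisson clock of rate one, so that time counts updates per node. Call a corrupt node \emph{clocked} if it moves only when its clock rings, and \emph{free} otherwise. In both cases its choices can depend on the entire history in any way. As in \cite{BGS18,GM24}, the learner sees every update of a visible node, including updates that leave the spin unchanged. Table~\ref{tab} summarizes our results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Other nodes are & all visible & possibly hidden\\\hline
honest & $\tilde\Theta(\eps^{-2})\log n$ & $\tilde\Theta(\eps^{-2})\log n$\\
corrupt and clocked & $\Theta(\eps^{-3}\log n)$ & $\Theta(\eps^{-4}\log n)$\\
corrupt and free & learn or catch in $O(\eps^{-3}\log n)$ & impossible
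\end{tabular}
\caption{Time needed to learn all couplings between honest visible nodes to accuracy $\eps$, for constant width and $n\ge\eps^{-2}$. The tilde hides a factor of at most $\log^4(1/\eps)$.}\label{tab}
\end{table}

Our first result is that a coupling can be read from its two endpoints.

\begin{thm}[Theorem~\ref{thm:pair} and Corollary~\ref{cor:width}, informal]
Suppose that $i$ and $j$ are honest and all nodes are clocked. From the updates of $i$ and $j$ alone, over time $e^{O(\lambda)}\eps^{-4}\log(1/\delta)$, one can estimate $A_{ij}$ to accuracy $\eps$ with probability $1-\delta$. If all nodes are honest, then $\eps^{-4}$ can be replaced by $\eps^{-2}\log^4(1/\eps)$.
\end{thm}

Thus the rate that \cite{GM24} obtain for honest, fully observed Glauber dynamics survives when the rest of the system is invisible and hostile. Moreover, the exponential dependence on $\lambda$ enters only through the local fields that the trajectory actually visits. We use this to treat the Sherrington--Kirkpatrick (SK) model, whose width is of order $\sqrt n$ (Corollary~\ref{cor:sk}).

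Our second result covers the unrestricted adversary of \cite{CMMS24}. A free node can copy an honest node almost instantly, which makes the effects of the two indistinguishable. We show that it cannot do so without being caught.

\begin{thm}[Theorem~\ref{thm:catch}, informal]
Suppose that all nodes are visible. After time $e^{O(\lambda)}\eps^{-3}\log n$, an efficient algorithm outputs a matrix $\widehat A$ and a set $S$ of nodes. With high probability every node in $S$ is corrupt and free, and
\[
|\widehat A_{ij}-A_{ij}|\le\eps+e^{O(\lambda)}\sum_{k\in S}|A_{ik}|\qquad\text{for all honest }i\neq j.
\]
\end{thm}

Against a clocked adversary, $S$ is empty and the error is at most $\eps$. In the setting of \cite{GM24}, the formal statement recovers entire honest rows, dispenses with locality and bounded degree, and replaces $\gamma^{-O(d)}$ by $\gamma^{-O(1)}$. A learner who may freeze the nodes it catches recovers all honest couplings against any number of free nodes (Corollary~\ref{cor:expel}).

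Finally, none of the three exponents can be improved.

\begin{thm}[Theorem~\ref{thm:lower}, informal]
Even for width one, and even if the corrupt nodes are known, any estimator needs time $\Omega(\eps^{-2}\log n)$ for honest dynamics, $\Omega(\eps^{-3}\log n)$ against a visible clocked adversary, and $\Omega(\eps^{-4}\log n)$ against a hidden clocked adversary.
\end{thm}

In the last setting, edges of strength $\alpha$ can still be \emph{detected} in the optimal time $\Theta(\alpha^{-3}\log n)$ (Corollary~\ref{cor:graph}). Structure learning and parameter learning therefore have different exponents there. We do not recover couplings to hidden nodes, nor external fields, which a hidden node can imitate by standing still.

\subsection{Other Related Work}

The use of closely spaced updates of two sites is due to Bresler, Gamarnik, and Shah \cite{BGS18}, who used them to test for an edge in graphs of bounded degree. Gaitonde, Moitra, and Mossel developed the idea for higher-order fields \cite{GMM25a} and for the weaker observation model in which only flips are seen \cite{GMM25b}. In those works the short patterns find the graph, and parameters are then fitted using whole neighborhoods. Recent papers treat Gaussian models without mixing assumptions \cite{SWMM26,TD26}. Chandrasekaran and Klivans \cite{CK25} learn the SK model at low temperature from fully observed independent samples, and we use their bound on local fields. Robustness to corrupted \emph{samples}, which is a different problem, is studied in \cite{PSBR20,DKSS21}.

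Several of our tools have counterparts elsewhere. Removing an unknown logistic intercept by an exact identity is familiar from panel data \cite{Cha80,Bon12}. Section~\ref{sec:visible} uses an instrumental variable \cite{IA94} and an orthogonal score \cite{CCD18}. Polynomial extrapolation in time is used in quantum Hamiltonian learning \cite{SMD24}, and our derivative bounds follow Ovsyannikov's method \cite{Ovs65}.\\

\noindent\textbf{Organization.} Section~\ref{sec:overview} explains the main ideas and Section~\ref{sec:prelims} defines the model. Section~\ref{sec:pair} analyzes the two-spin estimator, Section~\ref{sec:visible} treats visible adversaries, and Section~\ref{sec:lower} proves the lower bounds.

\section{Technical Overview}\label{sec:overview}

\noindent\textbf{An Identity for Three Updates.} Imagine that all spins other than $i$ and $j$ are frozen at unknown values. Let $q$ be the probability that an update flips $j$. Let $p$ and $p'$ be the probabilities that an update leaves $i$ unchanged, before and after $j$ flips. Consider the event that $j$ flips and $i$ never changes. Under the update orders $ij$, $ji$ and $iji$, it has probabilities $pq$, $qp'$ and $pqp'$. The logistic form of the update rule gives
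\begin{equation}\label{eq:identity}
\frac{pq-pqp'}{qp'-pqp'}=\frac{p(1-p')}{p'(1-p)}=e^{4A_{ij}x_ix_j}.
\end{equation}
After clearing the denominator, this relation is \emph{linear} in the three probabilities. It therefore survives averaging over any distribution of the frozen spins. The adversary cannot foresee the update order, so all three probabilities are averaged over the same distribution.

In a window of length $\omega$, clocked nodes move a local field by $O(\lambda\omega)$ in expectation, so we take $\omega\approx\eps$. Three updates fall in such a window at rate $\omega^2$, and we need $\eps^{-2}$ of these events. The total time is $\eps^{-4}$. If the other nodes are honest, the three probabilities are analytic functions of the gaps between updates, with a radius that depends only on $\lambda$. We can then use windows of constant length and extrapolate to zero.\\

\noindent\textbf{Visible Adversaries.} When all spins are visible, logistic regression predicts the local field at $i$ well on average. Its coefficients can still be wrong, since corrupt nodes may imitate $j$. We correct them by comparing the residuals at $i$ just after a ring of $j$ with the residuals at typical times. This needs only two nearby updates, which saves a factor of $1/\eps$. We weight the residuals so that prediction errors enter only at second order. The remaining bias comes from nodes that update unusually often just after $j$. The learner can count these updates, and a clocked node is very unlikely to produce too many.\\

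\noindent\textbf{Lower Bounds.} A team of $1/\eps$ clocked nodes can keep the sum of its spins equal to $x_j$, except for a time $O(\eps)$ after each flip of $j$. This conceals a coupling of size $\eps$ while leaking information at rate $\eps^3$.

A hidden adversary can do better by manipulating the learner's \emph{posterior} on the hidden spins. For a nonzero coupling, no identity like \eqref{eq:identity} involves only two updates. Hence a change of $\eps$ in the coupling can be offset, for all patterns of two updates, by a change of $O(\eps)$ in the posterior. The adversary restores this offset within time $O(\eps)$ after each visible update. Significant information then leaks only when three updates arrive in quick succession.

\section{Preliminaries and Notation}\label{sec:prelims}

We write $H_i(x)=\langle A_i,x\rangle+h_i$ for the local field, $\sigma(z)=1/(1+e^{-z})$, and $x^{i,v}$ for $x$ with coordinate $i$ set to $v$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $\lambda\ge1$ is known and $\eps,\delta\in(0,1/4)$.

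\begin{defn}[Dishonest Glauber Dynamics]
Each node has an independent Poisson clock of rate one, and each ring carries an independent uniform mark in $[0,1]$. A filtration $(\mathcal F_t)$ contains the initial state, the adversary's randomness, and the marked clocks up to time $t$. The marked clocks after time $t$ are independent of $\mathcal F_t$.

The configuration $X(t)\in\{-1,1\}^n$ is adapted and right-continuous. A spin can change only at an \emph{update} of its node. Updates occur at stopping times, one at a time, with finitely many in each bounded interval. A node $i$ is:
\begin{enumerate}
\item \textbf{clocked} if its updates are the rings of its clock, and \textbf{free} otherwise;
\item \textbf{honest} if it is clocked and, at a ring $t$, takes the value $+1$ exactly when the mark is at most $\sigma(2H_i(X(t-)))$, and \textbf{corrupt} otherwise.
\end{enumerate}
For each \textbf{visible} node, the learner sees the initial spin and the time and outcome of every update in $[0,T]$. It is not told which nodes are honest.
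\end{defn}

We say that the width is at most $\lambda$ if $\|A_i\|_1+|h_i|\le\lambda$ for every honest $i$. Our upper bounds also apply to the discrete-time chain of \cite{GM24}, since the learner can attach independent exponential waiting times of rate $n$ to its steps.

\begin{fact}[\cite{Fre75,vdG95}]\label{fact:freedman}
Let $M$ be a martingale in discrete or continuous time with $M_0=0$, jumps bounded by $B$, and predictable quadratic variation $\langle M\rangle$. For all $x,L>0$,
\[
\Pr\left(|M_T|\ge x,\ \langle M\rangle_T\le L\right)\le2\exp\left(-\frac{x^2}{2L+2Bx/3}\right).
\]
\end{fact}

\begin{fact}[Fano's inequality]\label{fact:fano}
Suppose that $\KL(P_r,P_0)\le I$ for $r=1,\dots,m$. If $r$ is uniform, then no procedure identifies $r$ from a draw of $P_r$ with probability greater than $(I+\log2)/\log m$.
\end{fact}

\section{Learning a Coupling from Two Spins}\label{sec:pair}

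Fix distinct honest nodes $i$ and $j$. Let $\tau_1<\tau_2<\cdots$ be the times at which either of them updates, and let $g_m=\tau_{m+1}-\tau_m$. With $x=X(\tau_m-)$, define
\[
s_m=x_ix_j,\quad p_m=\sigma(2x_iH_i(x)),\quad p_m'=\sigma(2x_iH_i(x)-4A_{ij}s_m),\quad q_m=\sigma(-2x_jH_j(x)).
\]
The \emph{activity} of the first $N$ updates is
\[
\kappa=\frac1N\sum_{m=1}^Nq_m\min\{p_m(1-p_m'),\,p_m'(1-p_m)\}.
\]

\begin{thm}\label{thm:pair}
Suppose that all nodes are clocked and that $\|A_k\|_1\le\lambda$ for every honest $k$. Let $\eta\in(0,1/4)$, and assume one of the following:
\begin{enumerate}
\item $N\ge C\lambda^2\eta^{-4}\log(1/\delta)$;
\item all nodes are honest and $N\ge C\lambda^2\eta^{-2}\log^4(1/\eta)\log(1/\delta)$.
\end{enumerate}
There is an estimator $\widehat A_{ij}$ that uses only the initial spins and first $N+2$ updates of $i$ and $j$, such that with probability at least $1-\delta$, either $\kappa<2\eta$ or $|\widehat A_{ij}-A_{ij}|\le\eta/\kappa$.
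\end{thm}

\subsection{The Estimator}

For $\omega\in(0,1]$ and an integer $D\ge0$, define the kernel
\[
\psi(t)=\frac{\mathbf 1[0\le t\le\omega]}{\omega}\sum_{l=0}^D(2l+1)P_l(1-2t/\omega),
\]
where $P_l$ is the Legendre polynomial with $P_l(1)=1$. By orthogonality, $\int\psi f=f(0)$ for every polynomial $f$ of degree at most $D$. Since $|P_l|\le1$ on $[-1,1]$, we also have
\begin{equation}\label{eq:kernel}
\|\psi\|_\infty=\int\psi^2=\frac{(D+1)^2}{\omega},\qquad\int|\psi|\le D+1.
\end{equation}

Let $w$ be one of the words $ij$, $ji$, $iji$. Let $\mathcal E_m^w$ be the event that the nodes updated at $\tau_m,\dots,\tau_{m+|w|-1}$ spell $w$, that these updates leave $i$ unchanged, and that the update of $j$ flips it. Set
\[
Z_m^w=2\cdot\mathbf 1[\mathcal E_m^w]\prod_{l=m}^{m+|w|-2}e^{2g_l}\psi(g_l).
\]
If $s_m=1$, let $Y_m^+=Z_m^{ij}-Z_m^{iji}$ and $Y_m^-=Z_m^{ji}-Z_m^{iji}$. If $s_m=-1$, exchange these two definitions. The estimator is
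\begin{equation}\label{eq:estimator}
\widehat A_{ij}=\frac14\log\frac{\sum_{m\le N}Y_m^+}{\sum_{m\le N}Y_m^-},
\end{equation}
or zero if either sum is not positive. It is computed in one pass over the data.

Let $\mathcal G_m$ be generated by $\tau_m$ and the history strictly before it. Given $\mathcal G_m$, the node updated at $\tau_m$ is uniform on $\{i,j\}$. For each later update, a gap of length $t$ followed by a specified node has density $e^{-2t}$. Therefore
\begin{equation}\label{eq:mean}
\E[Z_m^w\mid\mathcal G_m]=\int G_m^w(\mathbf t)\prod_l\psi(t_l)\,d\mathbf t,
\end{equation}
where $G_m^w(\mathbf t)$ is the probability of the prescribed outcomes given $\mathcal G_m$, the order $w$, and the gaps $\mathbf t\in[0,\omega]^{|w|-1}$. If the other spins were frozen at time $\tau_m$, this probability would be
\[
F_m^{ij}=p_mq_m,\qquad F_m^{ji}=q_mp_m',\qquad F_m^{iji}=p_mq_mp_m'.
\]

\subsection{Bounding the Bias}

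\begin{lem}\label{lem:clockedbias}
Under the hypotheses of Theorem~\ref{thm:pair}, if $D=0$ then $|\E[Z_m^w\mid\mathcal G_m]-F_m^w|\le12\lambda\omega$.
\end{lem}
\begin{proof}
Condition on $\mathcal G_m$, the order, and the gaps. Couple the true and frozen processes by giving them the same marks. For $l\in\{i,j\}$, let
\[
\Delta_l=2\sum_{k\notin\{i,j\}}|A_{lk}|\,\mathbf 1\big[k\text{ rings in }(\tau_m,\tau_m+2\omega]\big].
\]
Whatever the adversary does, the contribution of the other nodes to $H_l$ moves by at most $\Delta_l$ during the pattern. The map $u\mapsto\sigma(2u)$ is $\frac12$-Lipschitz. So the two processes can first disagree at an update of $l$ only if its mark is within $\Delta_l/2$ of the frozen threshold. The variable $\Delta_l$ depends only on the other clocks. It is thus independent of the marks and of the conditioning, and its mean is at most $4\lambda\omega$. A union bound over at most three updates gives $|G_m^w(\mathbf t)-F_m^w|\le12\lambda\omega$. For $D=0$ the kernel is a probability density, so \eqref{eq:mean} finishes the proof.
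\end{proof}

\begin{lem}\label{lem:honestbias}
If all nodes are honest, $\max_k\|A_k\|_1\le\lambda$, and $\omega=1/(150\lambda)$, then
\[
|\E[Z_m^w\mid\mathcal G_m]-F_m^w|\le4(D+1)^22^{-D}.
\]
\end{lem}
\begin{proof}
We treat $w=iji$; the other two words are the same with one gap fewer. Let $\partial_kf(x)=(f(x^{k,+})-f(x^{k,-}))/2$. Between updates of $i$ and $j$, the configuration evolves with generator
\[
\mathcal Lf=\sum_{k\notin\{i,j\}}(\tanh H_k-x_k)\,\partial_kf.
\]
An update of $l$ with prescribed outcome $v$ acts by $\mathcal Of(x)=\frac12(1+v\tanh H_l(x))f(x^{l,v})$. By the Markov property, for three operators of this form,
\[
G_m^w(t_1,t_2)=\big(\mathcal O_1e^{t_1\mathcal L}\mathcal O_2e^{t_2\mathcal L}\mathcal O_31\big)(X(\tau_m-)),\qquad G_m^w(0,0)=F_m^w.
\]

To bound the Taylor coefficients, define $\|f\|_{(r)}=\sum_{U\subseteq[n]}r^{|U|}\|\partial_Uf\|_\infty$ for $0\le r\le r_0:=1/(3\lambda)$. Fixing a coordinate does not increase this norm. The norm is also submultiplicative, by iterating the product rule
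\[
\partial_k(fg)(x)=\partial_kf(x)\,g(x^{k,+})+f(x^{k,-})\,\partial_kg(x).
\]
Since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimate bounds the $d$th derivative of $\tanh$ on $\mathbb R$ by $d!(4/\pi)^d$. Hence $\|\partial_U\tanh H_k\|_\infty\le d!(4/\pi)^d\prod_{l\in U}|A_{kl}|$ when $|U|=d$. These products sum to at most $\lambda^d/d!$, so
\[
\|\tanh H_k\|_{(r)}\le\sum_{d\ge0}(4r\lambda/\pi)^d\le2.
\]
It follows that $\|\mathcal Of\|_{(r)}\le\frac32\|f\|_{(r)}$. Also $\|x_k\|_{(r)}\le2$, so for $r'<r\le r_0$,
\[
\|\mathcal Lf\|_{(r')}\le4\sum_k\|\partial_kf\|_{(r')}=4\sum_{U\neq\emptyset}|U|(r')^{|U|-1}\|\partial_Uf\|_\infty\le\frac{4\|f\|_{(r)}}{r-r'}.
\]

Let $a+b=d\ge1$. Lowering the radius by $r_0/d$ at each application of $\mathcal L$ gives
\[
\|\mathcal O_1\mathcal L^a\mathcal O_2\mathcal L^b\mathcal O_31\|_\infty\le4(12\lambda d)^d.
\]
On $[0,\omega]^2$, the terms of total degree $d$ in $G_m^w$ therefore contribute at most
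\[
4(12\lambda d)^d\frac{(2\omega)^d}{d!}\le4(24e\lambda\omega)^d\le4\cdot2^{-d}.
\]
In \eqref{eq:mean}, the terms of degree at most $D$ integrate exactly to $F_m^w$. The remainder is at most $4\cdot2^{-D}$ pointwise, and \eqref{eq:kernel} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
In the first case take $D=0$ and $\omega=\eta/(48\lambda)$. In the second take $D=\lceil C\log(1/\eta)\rceil$ and $\omega=1/(150\lambda)$. By the two lemmas, each $Z_m^w$ has conditional bias at most $\eta/4$. Let $F_m^\pm$ be defined like $Y_m^\pm$, with $F$ in place of $Z$. Then $|\E[Y_m^\pm\mid\mathcal G_m]-F_m^\pm|\le\eta/2$.

By \eqref{eq:kernel} and the calculation behind \eqref{eq:mean}, both $|Y_m^\pm|$ and $\E[(Y_m^\pm)^2\mid\mathcal G_m]$ are at most $B=C(D+1)^4/\omega^2$. Moreover, $Y_m^\pm$ is $\mathcal G_{m+3}$-measurable. Apply Fact~\ref{fact:freedman} to each residue class of $m$ modulo $3$. Since $N\ge CB\eta^{-2}\log(1/\delta)$ in both cases, with probability at least $1-\delta$,
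\[
\Big|\frac1N\sum_{m\le N}Y_m^\pm-\frac1N\sum_{m\le N}F_m^\pm\Big|\le\eta.
\]
By \eqref{eq:identity}, $F_m^+=e^{4A_{ij}}F_m^-$ for every $m$, and the averages of $F_m^+$ and $F_m^-$ are both at least $\kappa$. If $\kappa\ge2\eta$, then the logarithm of each sum in \eqref{eq:estimator} has error at most $2\eta/\kappa$. Thus $|\widehat A_{ij}-A_{ij}|\le\eta/\kappa$.
\end{proof}

\subsection{Bounded Width and the Sherrington--Kirkpatrick Model}

The first $N+2$ updates of a pair occur by time $N+2$, except with probability $e^{-cN}$. We may therefore read $N$ as an observation time.

\begin{corollary}\label{cor:width}
Suppose that the width is at most $\lambda$, all nodes are clocked, and $n_0$ nodes are visible. With probability $1-\delta$, time $e^{O(\lambda)}\eps^{-4}\log(n_0/\delta)$ suffices to estimate all couplings between honest visible nodes to accuracy $\eps$. If all nodes are honest, then time $e^{O(\lambda)}\eps^{-2}\log^4(1/\eps)\log(n_0/\delta)$ suffices.
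\end{corollary}
\begin{proof}
Each outcome of an honest update has probability at least $e^{-2\lambda}/2$, so $\kappa\ge e^{-6\lambda}/8$. Take $\eta=\eps e^{-6\lambda}/8$ and a union bound over pairs.
\end{proof}

\begin{corollary}\label{cor:sk}
Fix $\beta>0$. Let $h=0$, and let the entries of $A$ above the diagonal be independent $\mathcal N(0,\beta^2/n)$. Run honest dynamics from $X(0)\sim\mu_{A,0}$ for time $n^{1+o(1)}\eps^{-2}\log^4(1/\eps)$. With probability $1-o(1)$ over $A$ and the trajectory, the two-spin estimator satisfies $|\widehat A_{ij}-A_{ij}|\le\eps$ for all $i\ne j$.
\end{corollary}
\begin{proof}
With probability $1-o(1)$, all entries of $A$ have magnitude at most $1$ and all rows have $\ell_1$ norm at most $\lambda=2\beta\sqrt n$. We bound the local fields as in \cite{CK25}. Let $\nu$ be the Ising measure with node $i$ deleted. The marginal of $\mu_{A,0}$ on the remaining nodes has density $\cosh H_i/\E_\nu[\cosh H_i]\le\cosh H_i$ with respect to $\nu$, and $\nu$ is independent of $A_i$. So, for a centered Gaussian $G$ of variance at most $\beta^2$ and a suitable $u=O_\beta(\sqrt{\log n})$,
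\[
\E_A\,\mu_{A,0}(|H_i|>u)\le\E\big[\cosh(G)\mathbf 1[|G|>u]\big]\le n^{-3}.
\]
Every update preserves $\mu_{A,0}$, so each $X(\tau_m-)$ has this law. By Markov's inequality, with probability at least $1-4n^{-3}$, at least half of the indices $m\le N$ have $|H_i|,|H_j|\le u$. In that case $\kappa\ge\kappa_0:=e^{-6u-4}/16=n^{-o(1)}$. Apply the second case of Theorem~\ref{thm:pair} with $\eta=\eps\kappa_0$ and $\delta=n^{-3}$, and take a union bound over pairs.
\end{proof}

\section{Learning or Catching a Visible Adversary}\label{sec:visible}

We now allow free nodes. Fix $0<\gamma\le e^{-2\lambda}/2$. Call a node \emph{$\gamma$-active} if it is clocked and each of its updates flips it with conditional probability at least $\gamma$. Honest nodes are $\gamma$-active when the width is at most $\lambda$. In this section $K$ denotes a quantity of the form $\gamma^{-C}$, which may change from line to line. For $\gamma=e^{-2\lambda}/2$ it is $e^{O(\lambda)}$.

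\begin{thm}\label{thm:catch}
Suppose that the width is at most $\lambda$, all nodes are visible, and $T\ge K\eps^{-3}\log(n/\delta)$. There is a polynomial-time algorithm that outputs a matrix $\widehat A$ and a set $S$ such that, with probability at least $1-\delta$:
\begin{enumerate}
\item every node in $S$ is free;
\item for every honest $i$ and every $\gamma$-active $j\ne i$, we have $|\widehat A_{ij}-A_{ij}|\le\eps+K\sum_{k\in S}|A_{ik}|$.
\end{enumerate}
\end{thm}

\subsection{The Algorithm}

Let $\ell=C\log(n/\delta)$ and $\omega=\gamma^{C_1}\eps$, where $C_1$ is a large absolute constant. We assume that $T\ge\ell/\omega^3$. All sums below run over updates in $[0,T]$.

\medskip\noindent\textbf{Step 1: Audit.} Let $W_j$ be the set of $t\in[0,T]$ such that $j$ updates in $[t-\omega,t)$. Put $k$ in $S$ if there is a node $j$, possibly $k$ itself, such that $j$ updates at most $2T$ times and $k$ updates more than $6\omega T$ times in $W_j$.

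\medskip\noindent\textbf{Step 2: Regression.} Fix $i$. Write $s$ for its update times and $y_s$ for their outcomes. Among affine functions whose coefficients have $\ell_1$ norm at most $\lambda$, find $\widehat H$ that minimizes the logistic loss
\[
\sum_s\Big(\log\cosh\widehat H(X(s-))-y_s\widehat H(X(s-))\Big)
\]
up to an additive error of $\omega T$. This is the convex program of \cite{WSD19,GM24}.

\medskip\noindent\textbf{Step 3: Correction.} Fix $j\ne i$. Write $\tau$ for its update times, and $\tau(t)$ for the last of them strictly before $t$. Let $b_\tau$ and $b'_\tau$ be the spins of $j$ before and after $\tau$. For a trial coupling $J$, the predicted field at $i$ after this update is
\[
v_\tau(J)=\widehat H(X(\tau-))+J(b'_\tau-b_\tau).
\]
Using the weighted residual $R(y,v)=(y-\tanh v)\cosh^2v$, define
\begin{equation}\label{eq:moment}
M(J)=\frac1T\sum_sX_j(s-)\,R\big(y_s,\widehat H(X(s-))\big)-\frac1{\omega T}\sum_{s\in W_j}b_{\tau(s)}\,R\big(y_s,v_{\tau(s)}(J)\big).
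\end{equation}
Let $\widehat A_{ij}$ minimize $|M(J)|$ over a grid of mesh $\omega$ in $[-\lambda,\lambda]$.

\subsection{Uniform Martingale Bounds}

The function $\widehat H$ depends on the whole trajectory, so we need bounds that are uniform over its coefficients. Such bounds are elementary here because $R(y,v)=y\cosh^2v-\sinh v\cosh v$ is entire in $v$.

\begin{lem}\label{lem:uniform}
Let $s$ range over the rings of one clock. Let $Y_s\in[-1,1]$ be revealed at ring $s$, with predictable conditional mean $\overline Y_s$. Let $c_t\in[-1,1]$ and $V_t\in[-1,1]^d$ be predictable, where $d\le n+2$, and let $L\ge\ell$. Except with probability $4e^{-2\ell}$, if $\int_0^Tc_t^2\,dt\le L$, then for all $w\in\mathbb R^d$ and all entire functions $f(z)=\sum_mf_mz^m$,
\[
\Big|\sum_sc_sf(\langle w,V_s\rangle)Y_s-\int_0^Tc_tf(\langle w,V_t\rangle)\overline Y_t\,dt\Big|\le3\sqrt{L\ell}\sum_{m\ge0}(m+1)|f_m|\,\|w\|_1^m.
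\]
\end{lem}
\begin{proof}
First replace $f(\langle w,V_t\rangle)$ by a monomial of degree $m$ in $V_t$. The difference is then a martingale with jumps at most $1$ and predictable quadratic variation at most $\int c_t^2\,dt$. By Fact~\ref{fact:freedman}, the probability that this integral is at most $L$ and the difference exceeds $3(m+1)\sqrt{L\ell}$ is at most $2e^{-2(m+1)\ell}$. There are at most $d^m\le e^{m\ell}$ monomials of degree $m$. Take a union bound over all of them, and expand $f(\langle w,V_t\rangle)$.
\end{proof}

We use this lemma $O(n^2)$ times, always with $\|w\|_1\le3\lambda$ and with $f$ among $1$, $z$, $z^2$, $\cosh^2z$ and $\sinh z\cosh z$. The error is then at most $K\sqrt{L\ell}$. In particular, we may assume that every clocked node updates at most $2T$ times and that every $\gamma$-active node flips at least $\gamma T/2$ times.

\begin{lem}\label{lem:audit}
Except with probability $n^2e^{-2\omega T}$, no clocked node belongs to $S$.
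\end{lem}
\begin{proof}
Fix a clocked node $k$ and any node $j$. The set $W_j$ is predictable, even when $j$ is free. Let $N$ be the number of rings of $k$ in $W_j$. The exponential martingale of the Poisson process gives $\E\exp(N-(e-1)|W_j|)\le1$. If $j$ updates at most $2T$ times, then $|W_j|\le2\omega T$. The probability that this holds and $N>6\omega T$ is therefore at most $e^{-6\omega T+2(e-1)\omega T}\le e^{-2\omega T}$.
\end{proof}

For the rest of the section we work on the event that Lemma~\ref{lem:audit} and all applications of Lemma~\ref{lem:uniform} succeed. It has probability at least $1-\delta$.

\subsection{Analysis of the Correction}

Fix an honest $i$ and a $\gamma$-active $j\neq i$. Write
\[
u_\tau=H_i(X(\tau-)),\qquad u'_\tau=H_i(X(\tau))=u_\tau+A_{ij}(b'_\tau-b_\tau),\qquad a_S=\sum_{k\in S}|A_{ik}|.
\]

\begin{lem}\label{lem:jump}
Uniformly over $|J|\le\lambda$ and over all affine $\widehat H$ with coefficients of $\ell_1$ norm at most $\lambda$,
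\[
M(J)=\frac1T\sum_{\tau:\,b'_\tau\ne b_\tau}b_\tau\Big(R\big(\tanh u_\tau,v_\tau(0)\big)-R\big(\tanh u'_\tau,v_\tau(J)\big)\Big)+O\big(K(\omega+a_S)\big).
\]
\end{lem}
\begin{proof}
Recall that $R$ is affine in its first argument and that $y_s$ has conditional mean $\tanh H_i(X(s-))$. Apply Lemma~\ref{lem:uniform} to the clock of $i$, with $V_t=(X(t-),1)$ and $L=T$. It replaces the first term of \eqref{eq:moment} by
\[
\frac1T\int_0^TX_j(t)\,R\big(\tanh H_i(X(t)),\widehat H(X(t))\big)\,dt.
\]
Now apply the lemma to the clock of $j$, with $Y=1$ and the factors $X_j$ and $\tanh H_i$ placed in $c_t$. It replaces this integral by $\frac1T\sum_\tau b_\tau R(\tanh u_\tau,v_\tau(0))$. The errors are at most $K\sqrt{\ell/T}\le K\omega$.

For the second term, use the clock of $i$ with $c_t=b_{\tau(t)}\mathbf 1[t\in W_j]$, $V_t=(X(\tau(t)-),b'_{\tau(t)},1)$ and $L=2\omega T$. Partition $W_j$ into the intervals $I_\tau=\{t\in W_j:\tau(t)=\tau\}$. Up to an error of $K\sqrt{\ell/(\omega T)}\le K\omega$, the subtracted term equals
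\[
\frac1T\sum_\tau\frac{b_\tau}{\omega}\int_{I_\tau}R\big(\tanh H_i(X(t)),v_\tau(J)\big)\,dt.
\]
In the interior of $I_\tau$, we have $|H_i(X(t))-u'_\tau|\le2\sum_k|A_{ik}|\mathbf 1[k\text{ updates in }I_\tau]$. A node outside $S$ updates in at most $6\omega T$ of these intervals, and there are at most $2T$ intervals in all. Replacing $H_i(X(t))$ by $u'_\tau$ therefore costs at most $K(\omega+a_S)$. Finally, $j\notin S$, so all but $6\omega T+1$ of the intervals have length exactly $\omega$. The subtracted term is thus $\frac1T\sum_\tau b_\tau R(\tanh u'_\tau,v_\tau(J))+O(K(\omega+a_S))$.

When $b'_\tau=b_\tau$, the contributions of $\tau$ to the two terms cancel.
\end{proof}

\begin{lem}\label{lem:regression}
Let $\widehat H$ be the output of Step 2, and let $E=H_i-\widehat H$. Then $\frac1T\sum_\tau E(X(\tau-))^2\le K\omega$.
\end{lem}
\begin{proof}
The function $H_i$ is feasible in Step 2, and $(\log\cosh)''\ge e^{-2\lambda}$ on $[-\lambda,\lambda]$. Expanding the loss around $H_i$ gives
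\[
\omega T\ge\sum_s\big(y_s-\tanh H_i(X(s-))\big)E(X(s-))+\frac{e^{-2\lambda}}2\sum_sE(X(s-))^2.
\]
By Lemma~\ref{lem:uniform} with $f(z)=z$, the first sum has magnitude at most $K\sqrt{T\ell}\le K\omega T$. Hence the second sum is at most $K\omega T$. Two applications of Lemma~\ref{lem:uniform} with $f(z)=z^2$ transfer this bound to the time integral, and then to the rings of $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:catch}]
The first claim is Lemma~\ref{lem:audit}. For the second, define
\[
r(u,d)=R(\tanh u,u-d)=\big(\tanh u-\tanh(u-d)\big)\cosh^2(u-d).
\]
For $|u|\le\lambda$ and $0<|d|\le6\lambda$, this function satisfies
\begin{equation}\label{eq:r}
r(u,0)=0,\qquad\partial_dr(u,0)=1,\qquad|\partial_d^2r(u,d)|\le K,\qquad\frac1K\le\frac{r(u,d)}d\le K.
\end{equation}
The purpose of the weight $\cosh^2$ is to make the derivative at zero independent of $u$.

Consider a flip of $j$ at time $\tau$. Put $E_\tau=E(X(\tau-))$ and $d_\tau=-2b_\tau(A_{ij}-J)$. Then $v_\tau(0)=u_\tau-E_\tau$ and $v_\tau(J)=u'_\tau-(d_\tau+E_\tau)$. By \eqref{eq:r},
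\begin{align*}
r(u_\tau,E_\tau)&=E_\tau+O(KE_\tau^2),\\
r(u'_\tau,d_\tau+E_\tau)&=r(u'_\tau,d_\tau)+E_\tau+O\big(K(|d_\tau E_\tau|+E_\tau^2)\big).
\end{align*}
The terms linear in $E_\tau$ cancel, and the summand in Lemma~\ref{lem:jump} equals
\[
2(A_{ij}-J)\frac{r(u'_\tau,d_\tau)}{d_\tau}+O\big(K(|A_{ij}-J||E_\tau|+E_\tau^2)\big),
\]
where the ratio is read as $1$ if $d_\tau=0$. There are between $\gamma T/2$ and $2T$ flips. By Lemma~\ref{lem:regression} and Cauchy--Schwarz, for some $\theta(J)\in[1/K,K]$,
\[
M(J)=\theta(J)(A_{ij}-J)+O\big(K\sqrt\omega\,|A_{ij}-J|\big)+O\big(K(\omega+a_S)\big).
\]
None of the constants $K$ here depends on $C_1$. For large $C_1$, the first error term is therefore at most half of the main term. The grid point nearest to $A_{ij}$ has $|M(J)|\le K(\omega+a_S)$, and hence so does the minimizer. This forces $|\widehat A_{ij}-A_{ij}|\le K(\omega+a_S)\le\eps+Ka_S$.
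\end{proof}

\subsection{Consequences}

Here we take $\gamma=e^{-2\lambda}/2$ and assume that the width is at most $\lambda$.

\begin{corollary}\label{cor:expel}
Suppose that all nodes are visible and that the learner may permanently freeze any node. In time $e^{O(\lambda)}\eps^{-4}\log(n/(\eps\delta))$, with probability $1-\delta$, it can estimate all couplings between honest nodes to accuracy $\eps$ while freezing only corrupt nodes.
\end{corollary}
\begin{proof}
Let $K$ be the constant in the error bound of Theorem~\ref{thm:catch}. Run that algorithm with accuracy $\eps/2$ for $2\lceil2K\lambda/\eps\rceil+1$ consecutive rounds, dividing $\delta$ equally among them. Freeze $S$ after each round. A frozen node has no updates, so the sets $S$ from different rounds are disjoint. For each honest $i$, at most $2K\lambda/\eps$ rounds can then have $Ka_S>\eps/2$. The entrywise median of the estimates is therefore accurate.
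\end{proof}

\begin{corollary}\label{cor:graph}
Suppose that all nodes are clocked, though some may be hidden. If every nonzero coupling between honest visible nodes has magnitude at least $\alpha\in(0,1)$, then with probability $1-\delta$, time $e^{O(\lambda)}\alpha^{-3}\log(n/\delta)$ suffices to determine which of these couplings are nonzero.
\end{corollary}
\begin{proof}
Evaluate \eqref{eq:moment} with $\widehat H=0$ and $J=0$. The resulting statistic depends only on the nodes $i$ and $j$. Lemmas~\ref{lem:audit} and~\ref{lem:jump} concern the full process and hold whether or not it is observed. Thus $S=\emptyset$, and
\[
M(0)=\frac1T\sum_{\tau:\,b'_\tau\ne b_\tau}b_\tau\big(\tanh u_\tau-\tanh(u_\tau-2b_\tau A_{ij})\big)+O(K\omega)=\theta A_{ij}+O(K\omega)
\]
for some $\theta\ge1/K$. Taking $\omega=\gamma^{C_1}\alpha$ and thresholding $|M(0)|$ proves the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

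\begin{thm}\label{thm:lower}
There are constants $c,\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and $n\ge\eps^{-2}$. Consider an estimator that is told which nodes are corrupt. Suppose that, for every model of width at most one and every initial state, it recovers all couplings between honest visible nodes to accuracy $\eps$ with probability at least $2/3$.
\begin{enumerate}
\item If it succeeds whenever all nodes are honest and visible, then $T\ge c\eps^{-2}\log n$.
\item If it succeeds against every visible clocked adversary, then $T\ge c\eps^{-3}\log n$. This holds even for detecting edges of strength $3\eps$.
\item If it succeeds against every hidden clocked adversary, then $T\ge c\eps^{-4}\log n$.
\item For no finite $T$ does it succeed against every visible free adversary.
\end{enumerate}
\end{thm}

For the first three parts, we split the nodes into at least $\sqrt n$ independent blocks. Each block contains two honest visible nodes, called $1$ and $2$. Under $P_0$ all blocks follow a null law. Under $P_r$, block $r$ instead follows an alternative law in which $A_{12}$ is larger by $3\eps$. An accurate estimator identifies $r$. By Fact~\ref{fact:fano}, to prove $T\ge c\eps^{-a}\log n$ it suffices to bound the divergence between the two observed laws of one block by $C(\eps^aT+1)$.

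\subsection{Visible Adversaries}

\begin{proof}[Proof of parts 1, 2 and 4]
Take $h=0$, and let the null law have $A=0$. An honest update in a field $u$ has divergence at most $\tanh^2u\le u^2$ from a fair coin. For part 1, a block consists of just the two honest nodes, and the chain rule bounds the divergence by $18\eps^2T$.

For part 2, let $m$ be the largest odd integer with $3\eps(m+1)\le1$. Add two teams of $m$ corrupt nodes to the block. Since $n\ge\eps^{-2}$, there is room for at least $\sqrt n$ blocks. Let $\Sigma_1$ and $\Sigma_2$ be the sums of the spins in the teams. Under the alternative, choose the couplings so that
\[
H_1=3\eps(x_2-\Sigma_1),\qquad H_2=3\eps(x_1-\Sigma_2).
\]
This model has width at most one.

The adversary behaves identically under both laws. Initially $\Sigma_1=x_2$. When a member of the first team rings, it flips exactly if $\Sigma_1\ne x_2$ and its spin equals $\Sigma_1$. The second team tracks $x_1$ in the same way. Thus $\Sigma_1\in\{-1,1\}$ at all times. A disagreement between $\Sigma_1$ and $x_2$ begins at rate at most $1$ and ends at rate at least $(m+1)/2$. Its probability at any time is therefore at most $2/(m+1)=O(\eps)$. Only honest updates during a disagreement contribute to the divergence, and each contributes at most $36\eps^2$. The total is $O(\eps^3T)$.

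For part 4, use one block with $m=1$, and let each corrupt node copy its target after a fixed delay $\zeta$. The divergence is $O(\zeta T)$, which tends to zero with $\zeta$. By Pinsker's inequality, for small $\zeta$ no test distinguishes the two laws with probability $2/3$.
\end{proof}

\subsection{Hidden Adversaries}

For part 3, a block contains four hidden corrupt nodes with spins $z\in\{-1,1\}^4$. The fields at the honest nodes are
\begin{equation}\label{eq:block}
H_1=Jx_2+u_1,\qquad H_2=Jx_1+u_2,\qquad u_1=\frac{2z_1+z_2}8,\qquad u_2=\frac{2z_3+z_4}8.
\end{equation}
The width is at most one for $|J|\le5/8$. Under the null law $P$, we take $J=1/2$. The hidden spins start uniform and are resampled uniformly at their rings, and the visible spins start at $(1,1)$. Part 3 follows from the next proposition, applied with $3\eps$ in place of $\eps$.

\begin{proposition}\label{prop:hidden}
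For all sufficiently small $\eps$, there are an initial law for $z$ and a clocked adversary for the block with $J=1/2+\eps$ such that the law $\widetilde P$ of the visible updates on $[0,T]$ satisfies $\KL(\widetilde P,P)\le C(\eps^4T+1)$.
\end{proposition}

We first show that two updates cannot reveal the coupling. We regard distributions of $z$ as vectors in $\mathbb R^{16}$.

\begin{lem}\label{lem:match}
For small $\eps$ and each visible state $x\in\{-1,1\}^2$, there is a matrix $\Gamma_x=I+O(\eps)$ that preserves total mass and has the following property. Start from $x$, hold $z$ fixed, and perform any specified sequence of at most two visible updates. Each outcome has the same probability when $J=1/2$ and $z$ is averaged against $\pi$ as when $J=1/2+\eps$ and $z$ is averaged against the signed measure $\Gamma_x\pi$.
\end{lem}
\begin{proof}
Let $f=\tanh(u_1+Jx_2)$ and $\bar f=\tanh(u_1-Jx_2)$. Similarly, let $g=\tanh(u_2+Jx_1)$ and $\bar g=\tanh(u_2-Jx_1)$. Each of the probabilities in question is a linear combination, with coefficients independent of $J$, of the eight functions
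\begin{equation}\label{eq:eight}
1,\quad f,\quad f^2,\quad g,\quad g^2,\quad fg,\quad(1-x_1f)\bar g,\quad(1-x_2g)\bar f.
\end{equation}
For instance, under the order $12$, the outcomes $(x_1,v)$ and $(-x_1,v)$ have probabilities $(1+x_1f)(1+vg)/4$ and $(1-x_1f)(1+v\bar g)/4$.

We claim that these functions of $z$ are linearly independent when $J=1/2$. We have $\bar f=(f-\theta)/(1-\theta f)$, where $\theta=\tanh(2Jx_2)$ satisfies $0<|\theta|<1$. Multiplying a linear relation among $1,f,f^2,\bar f$ by $1-\theta f$ gives a polynomial in $f$ of degree at most three. It vanishes at the four distinct values of $f$, so it is identically zero. Evaluating it at $1/\theta$ shows that the coefficient of $\bar f$ is zero, and then the relation is trivial. The same holds for $1,g,g^2,\bar g$. The sixteen products of these two families therefore form a basis. The functions in \eqref{eq:eight} involve disjoint sets of basis elements, which proves the claim.

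Let $\Phi$ and $\widetilde\Phi$ be the $8\times16$ matrices of values of \eqref{eq:eight} at $J=1/2$ and $J=1/2+\eps$. For small $\eps$, the matrix $\widetilde\Phi$ has a right inverse $\widetilde\Phi^\dagger$ of bounded norm. Set $\Gamma_x=I+\widetilde\Phi^\dagger(\Phi-\widetilde\Phi)$. Then $\widetilde\Phi\Gamma_x=\Phi$, and the first row of this identity says that mass is preserved.
\end{proof}

\noindent\textbf{The adversary.} Let $\pi_t$ and $\widetilde\pi_t$ be the conditional laws of $z(t)$ given the visible history, under the null and the alternative. Both are functions of that history, so the adversary can compute them. At visible updates they change by Bayes' rule. Between visible updates, $\dot\pi_t=Q\pi_t$, where $Q$ is the symmetric generator that flips each hidden spin at rate $1/2$. The adversary tries to keep the error
\[
\rho_t=\widetilde\pi_t-\Gamma_{x(t)}\pi_t
\]
equal to zero. It starts from $\widetilde\pi_0=\Gamma_{x(0)}\pi_0$, whose entries are at least $1/32$ for small $\eps$.

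The adversary will flip each hidden spin at a rate in $[1/2,1]$ that depends on $z$ and the visible history. A clocked node can do this by flipping with that probability at each ring. Let $N_t$ be the number of visible updates in $(t-1,t]$. There is a constant $c_0>0$ such that any such strategy satisfies
\begin{equation}\label{eq:floor}
\min_z\widetilde\pi_t(z)\ge2\nu_t,\qquad\text{where }\nu_t=c_09^{-N_t}.
\end{equation}
To see this, run the unnormalized filter from time $\max\{t-1,0\}$. Its total mass is at most one, and each visible update multiplies each entry by at least $\sigma(-2)>1/9$. Over one unit of time, the flips carry a constant fraction of the mass at any state to any other state. If $t<1$, a constant fraction of the initial mass at each state stays in place.

Let $v\in\mathbb R^{16}$ have sum zero. By routing mass along a spanning tree of the cube, we obtain a nonnegative flow $F(z,z')\le\|v\|_1$ on its edges with net inflow $v$. Using the rate $1/2+F(z,z')/\widetilde\pi_t(z)$ for the move $z\to z'$ then gives $\frac{d}{dt}\widetilde\pi_t=Q\widetilde\pi_t+v$. These rates lie in $[1/2,1]$ if $\|v\|_1\le\nu_t/2$ and $\min\widetilde\pi_t\ge\nu_t$. By \eqref{eq:floor} and continuity, the second condition never fails as long as the first is respected.

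Between visible updates we thus have $\dot\rho_t=Q\rho_t+\xi_t+v_t$, where $\xi_t=(Q\Gamma_x-\Gamma_xQ)\pi_t$. The vector $\xi_t$ has sum zero and satisfies $\|\xi_t\|_1\le C_0\eps$ for a constant $C_0$. If $C_0\eps>\nu_t/4$, the adversary is \emph{idle} and takes $v_t=0$. Otherwise it \emph{steers}, taking
\[
v_t=-\xi_t-\frac{\nu_t}4\cdot\frac{\rho_t}{\|\rho_t\|_1},
\]
with the last term omitted when $\rho_t=0$. While it steers, $\rho_t$ is a scalar multiple of its evolution under $e^{tQ}$, which is an $\ell_1$ contraction. So $\|\rho_t\|_1$ falls at speed at least $\nu_t/4$ until it reaches zero, and then stays there.

\medskip
As before, let $\tau_m$ be the visible update times and let $g_m=\tau_{m+1}-\tau_m$. Write $r_m=\|\rho_{\tau_m-}\|_1$ and $n_m=N_{\tau_m}\ge1$. Let $d_m$ be the absolute difference between the probabilities that the two laws assign to the outcome $+1$ at update $m$, given the visible history and the updating node.

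\begin{lem}\label{lem:track}
We have $r_1=0$, and there is a constant $B\ge1$ such that, for every visible history and every $m$:
\begin{enumerate}
\item $d_m\le r_m$ and $r_{m+1}\le B(r_m+\eps)$;
\item if $g_m\ge\min\{B,\,B^{n_m}(r_m+\eps)\}$, then $r_{m+1}=0$;
\item if $r_m=0$, then $d_{m+1}\le B\eps g_m$.
\end{enumerate}
\end{lem}
\begin{proof}
For small $\eps$ the adversary steers whenever $N_t=0$, so $r_1=0$. Within a gap $\nu_t$ is nondecreasing. The adversary is therefore idle for an initial period of length at most one, possibly empty, and then steers.

For $l\in\{1,2\}$, let $e_{l,x}\in[0,1]^{16}$ list the probabilities that node $l$ updates to $+1$ from state $(x,z)$ when $J=1/2+\eps$. By Lemma~\ref{lem:match}, the two predictions for an update of $l$ at time $t$ differ by $\langle e_{l,x},\rho_t\rangle$. Hence $d_m\le r_m$. All likelihoods lie in $[1/9,1]$, so Bayes' rule is Lipschitz in the prior and in $J$. Thus $\|\rho_{\tau_m}\|_1\le C(r_m+\eps)$. Idling adds at most $C_0\eps$, so $\|\rho_t\|_1\le C(r_m+\eps)$ throughout the gap. This proves the first claim.

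We always have $\|\rho_t\|_1\le3$, so any gap of length at least $1+12/c_0$ ends with $\rho=0$. If the adversary steers from time $\tau_m$, then a gap of length $C9^{n_m}(r_m+\eps)$ is already enough. If it is idle at $\tau_m$, then $9^{n_m}\eps>c_0/(4C_0)$, and so $B^{n_m}\eps\ge1+12/c_0$ for large $B$. This proves the second claim.

Finally, suppose that $r_m=0$. By Lemma~\ref{lem:match}, the two laws agree on the joint outcome of update $m$ and a further update made immediately afterwards. They therefore agree on that further update conditionally on update $m$. In other words, $\langle e_{l,x},\rho_{\tau_m}\rangle=0$ for $l=1,2$, where $x$ is the new visible state. During the gap, $\dot\rho_t$ is a nonpositive multiple of $\rho_t$ plus a vector of norm $O(\eps)$. Hence $|\langle e_{l,x},\rho_t\rangle|$ grows at speed $O(\eps)$, which proves the third claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
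We first show that $\E[d_m^2]\le C\eps^4$ for every $m$. Let $l\le m$ be the last index with $r_l=0$, and let $k=m-l$. If $k=0$, then $d_m=0$. Otherwise, Lemma~\ref{lem:track} gives $r_{l+a}+\eps\le(2B)^a\eps$, and clearly $n_{l+a}\le n_l+a$. Put $y_l=B^{n_l}\eps$. Since $r_{l+1},\dots,r_m$ are all nonzero, the second claim of the lemma implies that
\begin{equation}\label{eq:short}
g_{l+a}<\min\{B,\,(2B^2)^ay_l\}\qquad\text{for }0\le a<k.
\end{equation}

For each fixed $l$, the gaps $g_l,g_{l+1},\dots$ are independent exponential variables of rate two, and they are independent of $n_l$. Also $n_l-1$ is stochastically dominated by a Poisson variable of mean two. Hence $\E[y_l^2]\le C\eps^2$ and $\E[y_l^4]\le C\eps^4$. We bound the contribution to $\E[d_m^2]$ of each value of $k$.
\begin{enumerate}
\item If $k=1$, then $d_m\le B\eps g_l\le B\eps y_l$. The contribution is at most $C\eps^4$.
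\item If $k\in\{2,3\}$, then $d_m\le C\eps$. The first two conditions in \eqref{eq:short} hold with probability at most $C\E[y_l^2]$. The contribution is again at most $C\eps^4$.
\item If $k\ge4$, we use $d_m\le1$. The conditions in \eqref{eq:short} hold with probability at most $C\E[y_l^4](1-e^{-2B})^{k-4}$. These contributions sum to at most $C\eps^4$.
\end{enumerate}

The visible clocks have the same law under $P$ and $\widetilde P$, and all outcome probabilities lie in $[1/9,8/9]$. Let $N\sim\mathrm{Poisson}(2T)$ be the number of visible updates. By the chain rule,
\[
\KL(\widetilde P,P)\le C\,\E\sum_{m\le N}d_m^2\le C\sum_{m\le\lceil8T\rceil}\E[d_m^2]+C\,\E(N-8T)_+\le C(\eps^4T+1).\qedhere
\]
\end{proof}

\section{Conclusions and Open Questions}

A direct coupling acts at once, while an influence that passes through another clocked node must wait for that node's clock. We have shown that this difference suffices to learn couplings in the presence of arbitrary latent and adversarial nodes, and we have determined the exponent of $1/\eps$ in each case. Several questions remain.

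\begin{question}
What are the optimal rates with hidden or corrupt nodes when only flips are observed, as in \cite{GMM25b}?
\end{question}
Our lower bounds continue to hold in that model, but our estimators use updates that leave a spin unchanged.

\begin{question}
Can the factor $\log^4(1/\eps)$ be removed when the hidden nodes are honest?
\end{question}
It comes from extrapolating to gaps of length zero, and some such loss may be necessary when the number of hidden nodes is unbounded.

\begin{question}
Can a learner who freezes the nodes it catches achieve time $O(\eps^{-3}\log n)$ against a free adversary?
\end{question}
Corollary~\ref{cor:expel} loses a factor of roughly $1/\eps$ because the adversary may sacrifice its nodes a few at a time.

\end{document}
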